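# On the Speedup of Quantized Parallel Restarted SGD with Sparse, Independent and Unbiased Gossip Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu et al. prove that Quantized-PR-SGD has linear speedup in the number $M$ of workers. Their All-Reduce (AR) guarantee allows any number $s$ of quantization levels, whereas their Gossip guarantee needs $s>\sqrt d$ in dimension $d$. We show that the two paradigms really differ. Suppose that workers compress independently and without bias, and that a fraction $p$ of the message entries is nonzero. Fix any network, any number $K$ of local steps and any sufficiently large number $N$ of rounds. There is a quadratic problem on which every such compressor and every constant stepsize leave an average squared gradient norm of $\Omega(1/\sqrt{pKNM_{\rm eff}})$, where

$$M_{\rm eff}=\min\{M,\ (1+\tau pM)^2/\nu^2\}.$$

Here $\tau$ is the relaxation time of the network, measured in $\ell_1$, and $\nu$ measures the distance of its spectrum from $-1$. AR attains this rate with $M$ in place of $M_{\rm eff}$. For homogeneous data, a new compressor matches the bound on the complete graph for every $p$. It matches it up to a logarithm on damped complete graphs, for every $\tau$ and every $p\le1/\tau$.

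**Keywords:** Distributed Machine Learning · Quantization · Lower Bounds.

## 1 Introduction

In distributed training, $M$ workers cooperate to solve

$$\min_{x\in\mathbb R^d}F(x)=\frac1M\sum_{m=1}^MF_m(x),\qquad F_m(x)=\mathbb E_{\xi\sim\mathcal D_m}f_m(x,\xi).\tag{1}$$

Quantized-PR-SGD [14] saves communication by taking $K$ local steps per round and quantizing the resulting change of the model. Wu et al. obtain the rate $O(1/\sqrt{NM})$ in both the AR and the Gossip paradigm. Their Gossip theorem, however, assumes $d\mu^2<s^2(1-\rho)^2$, where $\rho$ is the second largest eigenvalue modulus of the mixing matrix and $\mu\ge1-\rho$. This forces $s>\sqrt d$ and excludes the whole range in which quantization guarantees sparse messages. We ask whether a better analysis, or a better unbiased compressor, can remove the restriction.

The obstacle is the following. In AR, a quantization error is added to every model and creates no disagreement. In Gossip, it moves only the sender's model, so the network average drifts away from the other workers. They can follow only by sending nonzero entries themselves. While they rarely do so, unbiasedness forces their entries to be large, and these move the average further.

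Our contributions are as follows. All of them concern constant stepsizes and sufficiently large $N$.

- We bound the speedup of the Gossip algorithm on every network, for all unbiased compressors that act independently across workers. The compressors may depend on the entire history and send exact real numbers.
- For the quantizer of [14] on the complete graph, matching AR requires $s=\Omega(\sqrt{d/M})$, and $s\le\sqrt d/M$ leaves only a constant speedup. Matching AR on all networks requires $s=\Omega(\sqrt d)$.
- We construct a compressor that attains the lower bound for homogeneous data. It does so up to a constant on the complete graph, and up to a logarithm on its damped versions.

Section 2 reviews related work and Section 3 fixes the setting. Section 4 gives the lower bounds, Section 5 gives the construction, and Section 6 concludes. Proofs are in Appendix A.

## 2 Related Work

**Difference compression.** The Gossip algorithm of [14] adds local steps to DCD-PSGD [12]. The closest earlier result is that of Zhang et al. [15]. For exact gradients and $K=1$, they prove convergence when the relative variance of the compressor is below $(1+\lambda_M)/(1-\lambda_M)$, where $\lambda_M$ is the smallest eigenvalue of the mixing matrix. This is a sufficient condition, and it leaves open what the best compressor can achieve.

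**Other compression schemes.** Linear speedup for quantized local SGD with global averaging is known [4,10,14]. Choco-SGD [7], CEDAS [5] and CED-EF [2] tolerate strong compression by changing the recursion. Our lower bounds do not apply to them.

**Lower bounds.** Huang et al. [6] treat broad classes of algorithms with a worst-case compressor. Tyurin [13] treats bandwidth-limited networks, and Safaryan et al. [11] treat a single compressed message. Lu and De Sa [8] show that naive quantization of the models themselves fails. We fix the recursion and optimize over compressors. We know of no earlier bound of this kind for difference compression.

**Borrowed ideas.** Our construction uses a reference point, as in DIANA [9], and occasional dense rounds, as in MARINA [3]. Its lottery phase is the "Russian roulette" of Monte Carlo simulation. Lemma 1(a) is the classical Marcinkiewicz–Zygmund symmetrization argument.

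## 3 Preliminary

### 3.1 Quantized Parallel Restarted SGD

All models start at $0$. In round $n$, worker $m$ takes $K$ SGD steps with stepsize $\gamma$, passing through $x_{n,0}^{(m)}=x_n^{(m)},\dots,x_{n,K}^{(m)}$. Let $y_n^{(m)}=x_{n,K}^{(m)}-x_n^{(m)}$. The **Gossip algorithm** (Algorithm 2 of [14], with the sign of the message reversed) is

$$v_n^{(m)}=\sum_jW_{mj}x_n^{(j)}-x_n^{(m)}+y_n^{(m)},\qquad x_{n+1}^{(m)}=x_n^{(m)}+q_n^{(m)},\tag{2}$$

where the message $q_n^{(m)}$ is a compressed version of $v_n^{(m)}$. In the **AR algorithm**, $v_n^{(m)}=y_n^{(m)}$ and every worker adds the average of all messages. As in [14], the error is

$$\mathcal E_N=\frac1N\sum_{n=1}^N\mathbb E\|\nabla F(\bar x_n)\|^2 .$$

### 3.2 Quantization and Density

The *density* of a run is $\frac1{NMd}\sum_{n\le N}\sum_m\mathbb E\|q_n^{(m)}\|_0$.

The QSGD quantizer $Q_s$ [1], used in [14], rounds each entry of $v$ randomly and without bias to a neighbouring multiple of $\|v\|/s$. Entry $i$ is nonzero with probability at most $s|v_i|/\|v\|$, and its variance is at most $|v_i|\,\|v\|/s$. With $p=s/\sqrt d$, summing over $i$ gives

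$$\mathbb E\|Q_s(v)\|_0\le pd,\qquad \mathbb E\|Q_s(v)-v\|^2\le\|v\|^2/p.\tag{3}$$

### 3.3 Notation

- $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_0$ counts nonzero entries.
- A bar denotes the average over workers, and $\tilde x=x-\bar x\mathbf 1$ for $x\in\mathbb R^M$.
- $J=\mathbf 1\mathbf 1^\top/M$, and $\lambda_1\ge\dots\ge\lambda_M$ are the eigenvalues of $W$.
- $\mathcal F_n$ is the history of all workers before round $n$.
- $c$ and $C$ are positive absolute constants that may change from line to line.

## 4 The Speedup of Gossip with Sparse Messages

The first two assumptions are those of [14].

**Assumption 1.** Each $\nabla F_m$ is $L$-Lipschitz, and $F(0)-\inf F\le\Delta$. Stochastic gradients use fresh independent samples, are unbiased, and have variance at most $\sigma^2$. For all $x$, $\frac1M\sum_m\|\nabla F_m(x)-\nabla F(x)\|^2\le\kappa^2$. We take $L,\Delta,\sigma>0$.

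**Assumption 2.** $W$ is symmetric and doubly stochastic, and $\rho=\max\{|\lambda_2|,|\lambda_M|\}<1$.

**Assumption 3.** Given $\mathcal F_n$, the round-$n$ samples and messages of different workers are independent. Messages are square-integrable. Given $\mathcal F_n$ and the round-$n$ samples of worker $m$, the message $q_n^{(m)}$ has mean $v_n^{(m)}$.

Assumption 3 covers QSGD under any normalization, independent random sparsification, and unbiased compressors with memory.

Let $\nu=\min\{1,1+\lambda_M\}$, and let $\tau$ be the smallest number in $[1,\infty)$ such that

$$\|\tilde x\|_1\le\tau\|(I-W)x\|_1\quad\text{for all }x\in\mathbb R^M .$$

The complete graph $W=J$ has $\tau=\nu=1$. In general,

$$\frac1{1-\lambda_2}\le\tau\le\frac{C\ln(2M)}{1-\rho}.$$

The first inequality follows by testing an eigenvector. The second follows from $\tilde x=\sum_{t\ge0}(W^t-J)(I-W)x$ and $\|W^t-J\|_{1\to1}\le\min\{2,\sqrt M\rho^t\}$. Define

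$$M_{\rm eff}=\min\Big\{M,\ \frac{(1+\tau pM)^2}{\nu^2}\Big\}.\tag{4}$$

**Theorem 1.** *Let $W$ satisfy Assumption 2, and let $0<p\le1$ and $K\ge1$. There is $N_0=N_0(M,p,\nu,K,L,\Delta,\sigma)$ with the following property. For all $N\ge N_0$ and $d\ge2$, there is a convex quadratic problem satisfying Assumption 1 with $\kappa=0$ on which the Gossip algorithm has*

$$\mathcal E_N\ge c\sqrt{\frac{L\Delta\sigma^2}{p\,KN\,M_{\rm eff}}}\tag{5}$$

*for every constant stepsize and every compressor that satisfies Assumption 3 with density at most $p$.*

For comparison we record the AR rate. Bounds of this form are known [4,10,14], and our upper-bound argument gives this one at no extra cost.

**Proposition 1.** *Under Assumption 1, run the AR algorithm with $Q_s$, where $p=s/\sqrt d\le1$. For sufficiently large $N$ and a suitable constant stepsize,*

$$\mathcal E_N\le C\sqrt{\frac{L\Delta(\sigma^2/K+\kappa^2)}{pNM}}.$$

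Together with (3), these two results separate the paradigms.

**Corollary 1.** *Use $Q_s$ with $1\le s\le\sqrt d$, and let $N$ be sufficiently large. On the problem of Theorem 1 with $p=s/\sqrt d$, the Gossip error at any constant stepsize is at least $c\sqrt{M/M_{\rm eff}}$ times the bound of Proposition 1.*

**Linear speedup.** When $\nu$ is bounded below, (4) has three regimes.

| Density $p$ | Levels $s$ of QSGD | Order of $M_{\rm eff}$ |
|---|---|---|
| above $1/(\tau\sqrt M)$ | above $\sqrt{d/M}/\tau$ | $M$ |
| between the thresholds | between the thresholds | $(\tau pM)^2$ |
| below $1/(\tau M)$ | below $\sqrt d/(\tau M)$ | $1$ |

In the middle regime, the effective gradient variance grows like $p^{-3}$, against $p^{-1}$ for AR. In the last regime, the whole network does no better, up to a constant, than the guarantee for one worker applying $Q_s$ to its own updates.

**Effect of $K$.** The factor in Corollary 1 does not involve $K$, so local steps do not close the gap.

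**Effect of damping.** A consensus stepsize $\eta$ replaces $W$ by $I-\eta(I-W)$ and multiplies $\tau$ by at most $1/\eta$. Theorem 1 therefore also shows how much damping linear speedup requires.

For fixed $p$, the restriction in (4) disappears once $M$ is large. On clustered networks, a loss persists for arbitrarily large $M$.

**Theorem 2.** *Let $2\le k\le1/p$, where $k$ divides $M$, and let $W_0$ average within disjoint groups of $k$ workers. Let $W=(1-\delta)W_0+\delta W_1$, where $0<\delta\le p/k$ and $W_1$ is positive semidefinite and satisfies Assumption 2. Then Theorem 1 holds with $M/k$ in place of $M_{\rm eff}$.*

**Consistency with [14].** For $s\le\sqrt d/2$, take $k=\lfloor\sqrt d/s\rfloor$. On these networks, Gossip with $Q_s$ loses a factor $c(\sqrt d/s)^{1/2}$ against AR. Hence a Gossip guarantee that matches AR within a constant on every network needs $s=\Omega(\sqrt d)$. The dependence on $d$ in the condition of [14] is necessary in this sense. We do not claim that its dependence on $\rho$ is necessary.

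## 5 Extension: A Compressor that Attains the Bound

Consider the damped complete graph $W=(1-\eta)I+\eta J$ with $0<\eta\le1$, for which $\tau=1/\eta$ and $\nu=1$. We treat coordinates separately. For each coordinate, all workers store a common *anchor* $a$, initially $0$. Write $x_m$ and $y_m$ for this coordinate of worker $m$'s model and local progress. The worker sends

$$q_m=-\chi_m(x_m-a)+\chi_m'\,\frac{\eta(\bar x-a)}{\pi}+\chi_m''\,\frac{y_m}{\pi'},\tag{6}$$

where $\chi_m,\chi_m',\chi_m''$ are fresh independent Bernoulli variables with means $\eta,\pi,\pi'$. The mean of $q_m$ is $\eta(\bar x-x_m)+y_m$, so Assumption 3 holds. A worker that sits at the anchor is usually silent, while moving the anchor costs about $M$ entries.

For a target density $p\le\eta$, set $r=p/7$. Let $\ell=1$ if $\eta=1$, and otherwise let $\ell=\lceil C_0\eta^{-1}\ln(\eta/r)\rceil$ for a large absolute constant $C_0$. Put $\zeta=\eta\ell\ge1$. There are two cases:

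- **Case I** is $rM\ge\eta$. Set $T=\lfloor\min\{rM/\eta^2,1/r\}\rfloor$, which is at least $1$.
- **Case II** is $rM<\eta$. Set $T=0$.

Finally, set $r'=r(T+\ell)/(2M\zeta\ell)$. Since $T\le\sqrt M/\eta\le\sqrt M\,\ell$, we have $r'\le r$.

**Algorithm 1: Anchored compressor (one coordinate).** Repeat the following cycle, sending (6) in every round.

1. **(Sparse)** Run $T$ rounds with $\pi=\pi'=r$.
2. **(Lottery)** Run up to $\ell$ rounds with $\pi=r'$. Use $\pi'=r$ in Case I and $\pi'=r'$ in Case II. A round is a *hit* if some $\chi_m'=1$ or, in Case II, some $\chi_m''=1$. Stop after the first hit.
3. **(Clean)** If there was a hit, set $a\leftarrow\bar x$. Then run $\ell$ rounds with $\pi=\pi'=\eta$, setting $a\leftarrow\bar x$ after each.

Every worker holds replicas of all models and can compute $\bar x$. A hit is announced by one flag bit on the entry that causes it.

**Theorem 3.** *Let $W=(1-\eta)I+\eta J$ and $0<p\le\eta\le1$. Algorithm 1 has density at most $p$. Under Assumption 1, for sufficiently large $N$ and a suitable constant stepsize, the Gossip algorithm with this compressor has*

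$$\mathcal E_N\le C\zeta\sqrt{\frac{L\Delta(\sigma^2/K+\kappa^2)}{p\,N\,M_{\rm eff}}}.$$

*Here $\zeta=1$ if $\eta=1$, and $\zeta=O(\ln(2\eta/p))$ otherwise.*

**Tightness.** For $\kappa=0$, Theorems 1 and 3 agree up to $C\zeta$ in all three regimes. Thus the joint dependence of (4) on $M$, $p$ and $\tau$ is optimal up to logarithms.

**Comparison with variance conditions.** On these networks, random sparsification satisfies the condition of [15] only when $p>\eta/2$. Algorithm 1 keeps the AR rate, up to the factor $C\zeta$, down to $p=\eta/\sqrt M$.

## 6 Conclusion

The linear speedup of Quantized-PR-SGD survives sparse messages under AR, but under Gossip it is limited by (4) for all independent unbiased compressors. We have shown this limit to be attained only on complete and damped complete graphs, and by a compressor other than QSGD. The optimal speedup on a given sparse network, such as a ring, remains open. Correlated or biased compressors and varying stepsizes are outside our results.

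## A Supplementary Materials: Proofs

### A.1 Proof of Theorems 1 and 2

We follow one coordinate and measure the distance of its average from an old median. We construct a potential that increases in expectation until a constant fraction of the workers have sent a nonzero entry. With sparse messages this takes about $1/p$ rounds, so the average must fluctuate strongly.

Let $h(t)=\sqrt{1+t^2}-1=t^2/(1+\sqrt{1+t^2})$. This function is even, convex and $1$-Lipschitz. For $t,t'\ge0$ and $k\ge1$, it satisfies

$$h(kt)\le k^2h(t),\qquad h(t+t')\le2h(t)+2h(t'),\qquad h\big(\sqrt{t^2+t'^2}\big)\le h(t)+h(t'),$$

$$\tfrac13\min\{t^2/2,\,2t\}\le h(t)\le\min\{t^2/2,\ 2(t-\ln(1+t))\}.$$

We use these elementary facts freely.

**Lemma 1.** *Let $w\in\mathbb R^M$ have independent integrable entries.*

*(a) If $\mathbb Ew=0$, then $\mathbb Eh(\|w\|)\le12\,\mathbb Eh(\sum_mw_m)$.*

*(b) If $\mathbb E\|w\|_0=P$ and $\mathbb E\|w\|_1\ge t$ with $0<t\le1$, then $\mathbb Eh(\|w\|)\ge t^2/(2t+4P)$.*

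*Proof.* (a) For fixed signs $\epsilon_m$, write $\sum\epsilon_mw_m=S_+-S_-$, where $S_\pm$ are the sums over the two sign classes. Conditional Jensen gives $\mathbb Eh(S_\pm)\le\mathbb Eh(\sum w_m)$. By convexity,

$$\mathbb Eh\big(\tfrac12\textstyle\sum\epsilon_mw_m\big)\le\mathbb Eh\big(\sum w_m\big).$$

Average over uniform signs, using Jensen and Khintchine's inequality $\mathbb E_\epsilon|\sum\epsilon_mw_m|\ge\|w\|/\sqrt3$. This gives $\mathbb Eh(\|w\|/\sqrt{12})\le\mathbb Eh(\sum w_m)$, which implies (a).

(b) Jensen's inequality on the nonzero entries gives

$$\sum_m\mathbb Eh(w_m)\ge Ph(t/P)\ge\frac{t^2}{t+2P}.$$

Let $U_m=1+\sum_{j\le m}w_j^2$ and $g=\mathbb Eh(\|w\|)=\mathbb E\sqrt{U_M}-1$. Since $U_m\le U_{m-1}(1+w_m^2)$,

$$\sqrt{U_m}-\sqrt{U_{m-1}}\ge h(w_m)/\sqrt{U_{m-1}}.$$

Sum over $m$, using independence and $\mathbb EU_{m-1}^{-1/2}\ge1/(1+g)$. We obtain $g(1+g)\ge t^2/(t+2P)$. The right side is at most $1$, so $g$ is at least half of it. ∎

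Fix a reference value $a\in\mathbb R$ and put $\Lambda=\tau M$. For $x\in\mathbb R^M$, define

$$Y(x)=M(\bar x-a),\qquad R(x)=\sqrt{\Lambda^2+Y(x)^2+\|\tilde x\|^2},$$

$$\psi(y)=|y|-\Lambda\ln(1+|y|/\Lambda),\qquad \Psi(x)=204\,\psi(Y(x))-\Lambda\ln R(x).$$

The function $\psi$ is $1$-Lipschitz and $R\ge\Lambda$, so $\Psi$ is $206$-Lipschitz in the $\ell_1$ norm.

**Lemma 2 (One round).** *Suppose that at least $M/4$ entries of $x$ are $\ge a$ and at least $M/4$ are $\le a$. Let $q$ have independent square-integrable entries, with $\mathbb Eq=(W-I)x+b$ and $\mathbb E|q_m|\ge1$ for all $m$. With $P=\mathbb E\|q\|_0$,*

$$\mathbb E\Psi(x+q)-\Psi(x)\ge\frac{\nu M}{56(1+14\tau P)}-207\|b\|_1 .$$

*Proof.* Put $e=q-\mathbb Eq$ and $x'=Wx+e=x+q-b$. Write $Y=Y(x)=Y(Wx)$, $R=R(x)$ and $R'=R(Wx)\le R$. Let $g=\mathbb Eh(\sum_me_m/R')$. We estimate three changes.

*Noise in $\psi$.* We have $\psi''(y)=\Lambda/(\Lambda+|y|)^2$. Taylor's formula therefore gives

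$$\psi(Y+z)-\psi(Y)-\psi'(Y)z\ge\Lambda\big(t-\ln(1+t)\big),\qquad t=\frac{|z|}{\Lambda+|Y|}.$$

Since $\Lambda+|Y|\le\sqrt2R'$, it follows that $\mathbb E\psi(Y(x'))-\psi(Y)\ge\Lambda g/4$.

*Noise in $\ln R$.* For vectors $w\ne0$ and $z$, with $t=\|z\|/\|w\|$,

$$\ln\|w+z\|-\ln\|w\|-\frac{\langle w,z\rangle}{\|w\|^2}\le\min\{t^2/2,\,2t\}\le3h(t).$$

Apply this to $w=(\Lambda,Y,W\tilde x)$ and the mean-zero vector $z=(0,\sum e_m,\tilde e)$. By Lemma 1(a),

$$\mathbb E\ln R(x')-\ln R'\le3(g+12g)=39g.$$

*Mixing.* Every eigenvalue of $W$ satisfies $1-\lambda^2\ge\frac\nu2(1-\lambda)^2$. Hence

$$\ln R-\ln R'\ge\frac{\|\tilde x\|^2-\|W\tilde x\|^2}{2R^2}\ge\frac\nu2\,h\Big(\frac{\|(I-W)x\|}R\Big).$$

The first two estimates contribute $(51-39)\Lambda g=12\Lambda g$ to $\Psi$. By Lemma 1(a), this is at least $\Lambda\,\mathbb Eh(\|e\|/R)$. Adding the third estimate gives

$$\mathbb E\Psi(x')-\Psi(x)\ge\frac{\nu\Lambda}4\,\mathbb Eh\Big(\frac{\|x'-x\|}R\Big).$$

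The Lipschitz bounds for $\Psi$ and $h$, together with $R\ge\Lambda$, then give

$$\mathbb E\Psi(x+q)-\Psi(x)\ge\frac{\nu\Lambda}4\,\mathbb Eh\Big(\frac{\|q\|}R\Big)-\Big(206+\frac14\Big)\|b\|_1.\tag{7}$$

If $\|b\|_1>M$, this already proves the lemma. So assume $\|b\|_1\le M$.

At least $M/4$ entries of $x$ lie at distance at least $|\bar x-a|$ from $\bar x$, all on the same side of it. The deviations on either side sum to $\|\tilde x\|_1/2$, so $|Y|\le2\|\tilde x\|_1$. Also, $B=\mathbb E\|q\|_1$ is at least $\max\{M,\|(I-W)x\|_1-\|b\|_1\}$. Therefore

$$R\le\tau M+3\tau\|(I-W)x\|_1\le7\tau B.$$

Lemma 1(b), applied to $q/R$ with $t=1/(7\tau)$, gives $\mathbb Eh(\|q\|/R)\ge1/(14\tau(1+14\tau P))$. Substitute this in (7). ∎

**Lemma 3 (Many rounds).** *Let $p>0$ and $N\ge1/p$. Let $x_1=0\in\mathbb R^M$ and $x_{n+1}=x_n+q_n$. Suppose that, given $\mathcal F_n$, the entries of $q_n$ are independent, each has first absolute moment and variance at least $1$, and $\mathbb E[q_n\mid\mathcal F_n]=(W-I)x_n+b_n$. Put $e_n=q_n-\mathbb E[q_n\mid\mathcal F_n]$ and*

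$$\mathcal V=\frac1N\sum_{n\le N}\mathbb E\|e_n\|^2,\qquad\mathcal B=\frac1N\sum_{n\le N}\mathbb E\|b_n\|^2 .$$

*If $\sum_{n\le N}\mathbb E\|q_n\|_0\le pMN$, then*

$$\mathcal S:=\mathcal V+\frac Mp\,\mathcal B\ge\frac{cM^2}{pM_{\rm eff}}.$$

*Proof.* We may assume $\mathcal S<\infty$. Consider an entry that is nonzero with conditional probability $\pi$. By Cauchy–Schwarz, its second moment is at least $1/\pi$, and its squared mean is at most $\pi$ times its second moment. Its variance is thus at least $\max\{1,1/\pi-1\}\ge1/(2\pi)$. Jensen's inequality gives $\mathcal V\ge M/(2p)$.

This proves the lemma when $p\ge\nu/(64\tau)$, because then $M_{\rm eff}\ge M/64^2$.

Otherwise let $T=\lfloor1/(32p)\rfloor$, so that $T\ge1/(64p)\ge\tau/\nu$. Choose $j$ uniformly from $\{1,\dots,N-T\}$, independently of the process. For $0\le t<T$, the expectation of a nonnegative quantity at time $j+t$ is at most twice its average over all $N$ rounds.

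Let $a$ be a median of $x_j$. Let $\theta$ be the first $n\ge j$ such that either $n=j+T$ or rounds $j,\dots,n-1$ contain more than $M/4$ nonzero entries. Lemma 2 applies in every round $j\le n<\theta$, with $P=P_n:=\mathbb E[\|q_n\|_0\mid\mathcal F_n]$.

The expected number of nonzero entries in the window is at most $2pMT\le M/16$. Markov's inequality gives $\Pr(\theta<j+T)\le1/4$ and $\Pr(P_{j+t}>8pM)\le1/4$. Summing Lemma 2 up to the stopping time $\theta$ therefore yields

$$\frac T2\cdot\frac{\nu M}{56(1+112\tau pM)}\le\mathbb E[\Psi(x_\theta)-\Psi(x_j)]+207\sum_{t<T}\mathbb E\|b_{j+t}\|_1.\tag{8}$$

Put $D=|Y(x_\theta)-Y(x_j)|$. Since $R(x_j)\le R(x_\theta)+D+\|\tilde x_j\|$ and $R(x_\theta)\ge\Lambda$,

$$\Psi(x_\theta)-\Psi(x_j)\le205D+\|\tilde x_j\|.$$

We bound the three resulting terms.

- By Cauchy–Schwarz, $\sum_{t<T}\mathbb E\|b_{j+t}\|_1\le T\sqrt{2M\mathcal B}\le\sqrt{T\mathcal S}$.
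- The increment of $Y$ in round $n$ is $\mathbf 1^\top(b_n+e_n)$. The terms $\mathbf 1^\top e_n$ are martingale differences with second moment $\mathbb E\|e_n\|^2$. Hence $\mathbb ED\le\sqrt{2T\mathcal V}+\sqrt{T\mathcal S}$.
- We have $\tilde x_{n+1}=W\tilde x_n+\tilde b_n+\tilde e_n$ and $1/(1-\rho)\le\tau/\nu\le T$. Use orthogonality for the $e_n$ and Young's convolution inequality for the $b_n$. This gives $\mathbb E\|\tilde x_j\|\le\sqrt2(\sqrt{T\mathcal V}+T\sqrt{\mathcal B})\le3\sqrt{T\mathcal S}$.

The right side of (8) is thus at most $C\sqrt{T\mathcal S}$. Therefore $\mathcal S\ge cT\nu^2M^2/(1+\tau pM)^2$. Combining this with $T\ge1/(64p)$ and $\mathcal V\ge M/(2p)$ proves the lemma. ∎

**Main Proof of Theorem 1.** Put

$$A=\frac1{pM_{\rm eff}},\qquad\varepsilon=\sqrt{\frac{L\Delta\sigma^2A}{KN}},\qquad L_0=\frac\varepsilon\Delta,\qquad\beta_0=\frac{\nu p}{2M}.$$

Since $A\le1/p$, we can choose $N_0$ so that every $N\ge N_0$ satisfies

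$$N\ge3/p,\qquad\varepsilon\le L\Delta/12,\qquad\varepsilon\le\frac{\beta_0^2\sigma^2}{2K^2M}.$$

Give every worker the objective

$$F(x)=\frac{L_0}2\Big(x_1-\sqrt{2\Delta/L_0}\Big)^2+\frac L2\sum_{i=2}^dx_i^2 .$$

The stochastic gradient adds independent $\mathcal N(0,\sigma^2/(d-1))$ noise to coordinates $2,\dots,d$. Assumption 1 holds with $\kappa=0$. We distinguish three ranges of $\gamma$.

*Small steps: $\gamma KL_0N\le1/2$.* By unbiasedness, the mean offset of the first coordinate from its optimum is multiplied by $(1-\gamma L_0)^K$ in each round. It stays at least half its initial size for $N$ rounds. Hence $\mathcal E_N\ge L_0\Delta/2=\varepsilon/2$.

*Large steps: $\gamma KL\ge\beta_0$.* The last local step alone gives coordinates $2,\dots,d$ of $\bar x_{n+1}$ a total conditional variance of at least $\gamma^2\sigma^2/M$. Unbiased compression cannot reduce it. Hence $\mathcal E_N\ge L^2\gamma^2\sigma^2/(2M)\ge\varepsilon$.

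*Remaining steps.* Let $\beta=1-(1-\gamma L)^K$, which lies in $[\gamma KL/2,\gamma KL]$. Fix a coordinate $i\ge2$ and regard its values across workers as a vector $x_n\in\mathbb R^M$. Then $v_n$ equals $(W-I)x_n-\beta x_n$ plus independent centred Gaussians of variance

$$\varsigma^2=\frac{\gamma^2\sigma^2}{d-1}\sum_{k<K}(1-\gamma L)^{2k}\ge\frac{\gamma^2K\sigma^2}{4(d-1)}.$$

By conditional Jensen, each message entry has conditional variance at least $\varsigma^2$. Its conditional first absolute moment is at least that of the Gaussian, which exceeds $\varsigma/2$.

Let $N'=\lfloor N/2\rfloor\ge N/3$. At least half of the coordinates $i\ge2$ have density at most $12p$ over the first $N'$ rounds. For each of them, apply Lemma 3 to $2x_n/\varsigma$, with horizon $N'$ and density $12p$. In the original units, $b_n=-\beta x_n$ and

$$\mathcal V+\frac Mp\,\mathcal B\ge c\,\varsigma^2M^2A.\tag{9}$$

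To remove $\mathcal B$, note that $x_{n+1}=(W-\beta I)x_n+e_n$. Since $\beta\le\nu/2$, every eigenvalue of $W$ satisfies $1-(\lambda-\beta)^2\ge\frac\nu2(1-\lambda+\beta)$. Telescoping $\mathbb E\|x_n\|^2$ gives

$$\frac1{N'}\sum_{n\le N'}\mathbb E\langle x_n,(I-W+\beta I)x_n\rangle\le\frac{2\mathcal V}\nu.\tag{10}$$

Thus $\mathcal B\le2\beta\mathcal V/\nu\le p\mathcal V/M$, and (9) becomes

$$\mathcal V\ge c\,\varsigma^2M^2A.\tag{11}$$

Next, $\bar x_{n+1}=(1-\beta)\bar x_n+\bar e_n$, and independence gives $\mathbb E\bar e_n^2=\mathbb E\|e_n\|^2/M^2$. The steps are not small, so $\beta N'\ge L/(12L_0)\ge1$. By orthogonality,

$$\frac1N\sum_{n\le N}\mathbb E\bar x_n^2\ge\frac{N'\mathcal V}{NM^2}\sum_{t<N'}(1-\beta)^{2t}\ge\frac{c\,\varsigma^2A}\beta .$$

Multiply by $L^2$ and sum over these coordinates. Using $\gamma>1/(2KL_0N)$,

$$\mathcal E_N\ge c\,\gamma L\sigma^2A\ge\frac{cL\sigma^2A}{2KL_0N}=\frac{c\,\varepsilon}2 .\qquad∎$$

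**Main Proof of Theorem 2.** Repeat the preceding proof with $A=k/(pM)$. Here $W$ is positive semidefinite, so $\nu=1$. Only the derivation of (11) changes.

For a coordinate of density at most $12p$, at least half of the groups have density at most $24p$. Apply Lemma 3 to each such group, viewed as a complete graph on $k$ workers. Its perturbation is the restriction to the group of

$$b_n=\delta(W_1-W_0)x_n-\beta x_n .$$

Since $pk\le1$, the quantity (4) for such a group is at most $25^2$. Summing over these groups gives

$$\mathcal V+\frac kp\,\mathcal B\ge c\,\varsigma^2\,\frac Mk\cdot\frac{k^2}p=c\,\varsigma^2M^2A,$$

where $\mathcal V$ and $\mathcal B$ refer to the whole network.

The matrices $I-W_0$ and $I-W_1$ have spectrum in $[0,1]$, and $\delta\le1/2$. Therefore

$$\|(W_1-W_0)x\|^2\le2\langle x,(I-W_0)x\rangle+2\langle x,(I-W_1)x\rangle\le\frac2\delta\langle x,(I-W)x\rangle .$$

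By (10), $\mathcal B\le C(\delta+\beta)\mathcal V\le Cp\mathcal V/k$. This proves (11). ∎

### A.2 Proof of Proposition 1 and Theorem 3

In this subsection, let $e_n^{(m)}=q_n^{(m)}-v_n^{(m)}$ and $G^2=\sigma^2/K+\kappa^2$, and define

$$f_n=\frac1M\sum_m\|y_n^{(m)}\|^2+M\|\bar y_n\|^2 .$$

**Lemma 4.** *Under Assumptions 1–3, suppose that either algorithm satisfies*

$$\sum_{n\le N}\mathbb E\|\bar e_n\|^2\le A\sum_{n\le N}\mathbb Ef_n$$

*for some $A\ge1/M$ independent of $N$ and $\gamma$. Choose $\gamma K=\sqrt{\Delta/(LAG^2N)}$. Then $\mathcal E_N\le15\sqrt{L\Delta AG^2/N}$ for all sufficiently large $N$.*

*Proof.* Let $\alpha=\gamma K$ and $f=\frac1N\sum_{n\le N}\mathbb Ef_n$. Let $\mathcal R$ be the average of $L^2\,\mathbb E\|x_{n,k}^{(m)}-\bar x_n\|^2$ over $n\le N$, $k<K$ and $m$. Put $H=G^2+M(\mathcal E_N+\mathcal R)$.

The vector $-y_n^{(m)}/\alpha$ is the sum of three terms:

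- the gradient $\nabla F_m(\bar x_n)$;
- a drift, whose average second moment is at most $\mathcal R$;
- a noise of conditional mean zero and variance at most $\sigma^2/K$, uncorrelated across workers.

It follows that $f\le6\alpha^2H$. The same decomposition bounds the average of $\mathbb E\|x_{n,k}^{(m)}-x_n^{(m)}\|^2$ by $3\alpha^2H$.

Under AR the models agree at the start of each round. Under Gossip, their disagreement contracts by $\rho$ and is driven by $y_n+e_n$. Independence gives $\frac1M\sum_m\mathbb E\|e_n^{(m)}\|^2=M\,\mathbb E\|\bar e_n\|^2$. Hence the average squared disagreement is at most $2(1+MA)f/(1-\rho)^2$. In both cases,

$$\mathcal R\le C_1L^2\alpha^2H,$$

where $C_1$ depends only on $M$, $A$ and $\rho$.

Both algorithms satisfy $\bar x_{n+1}=\bar x_n+\bar y_n+\bar e_n$. Apply $L$-smoothness, sum over $n$, and use $\|\bar y_n\|^2\le Af_n$. This gives

$$\mathcal E_N\le\frac{2\Delta}{\alpha N}+\mathcal R+\frac{2LA}\alpha f .$$

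Combining the estimates,

$$\mathcal E_N+\mathcal R\le\frac{2\Delta}{\alpha N}+\big(12\alpha LA+2C_1L^2\alpha^2\big)\big(G^2+M(\mathcal E_N+\mathcal R)\big).$$

As $N\to\infty$ we have $\alpha\to0$, so the term in $\mathcal E_N+\mathcal R$ on the right can be absorbed. This leaves $\mathcal E_N\le(14+o(1))\sqrt{L\Delta AG^2/N}$. ∎

**Proof of Proposition 1.** By (3) and independence, Lemma 4 applies with $A=1/(pM)$. ∎

**Lemma 5.** *Algorithm 1 has density at most $p$.*

*Proof.* Fix a coordinate. Outside cleaning, call an event $\chi_m'=1$ or $\chi_m''=1$ a *spike*. There are at most $2rMN$ spikes in expectation.

Any other nonzero entry outside cleaning returns a worker to the anchor. Charge it to that worker's most recent spike or to the most recent cleaning phase, whichever is later. Each spike is charged at most once, and each cleaning phase at most $M$ times. A cleaning phase itself uses at most $2\zeta M$ entries in expectation.

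Each lottery phase has at most $\ell$ rounds and follows $T$ sparse rounds. So at most $N\ell/(T+\ell)$ of the first $N$ rounds are lottery rounds. Each is a hit with probability at most $2r'M$, giving at most $rN/\zeta$ hits in expectation. The expected total is at most

$$4rMN+\frac{rN}\zeta(2\zeta+1)M\le7rMN=pMN.\qquad∎$$

**Lemma 6.** *Algorithm 1 satisfies the hypothesis of Lemma 4 with $A=C\zeta^2/(pM_{\rm eff})$.*

*Proof.* The inequality is additive over coordinates, so fix one. Let $\Phi=\sum_{n\le N}\mathbb Ef_n$ for this coordinate. Define

$$u=\bar x-a,\qquad Z=\overline{(x-a)^2},\qquad U=u^2+\frac{4Z}M,\qquad I=\frac{\eta^2u^2}\pi+\frac{\overline{y^2}}{\pi'} .$$

Also put $\vartheta=(1-\eta)^{1/4}\le1-\eta/4$ and $m_*=\max\{rM,\eta\}$. Resetting the anchor to $\bar x$ makes $u=0$ and does not increase $Z$.

*One round.* A superscript $+$ denotes the value after a round, before any reset. Expectations in this step are over the coins only. By (6),

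$$x_m^+-a=(1-\chi_m)(x_m-a)+w_m,$$

where $w_m$ is the sum of the last two terms in (6). Since $\pi,\pi'\le\eta$,

$$\overline{\operatorname{Var}w}\le I,\qquad\overline{\mathbb Ew^2}\le2I,\qquad\overline{(\mathbb Ew)^2}\le2\eta I.$$

Expand the square and use $2zz'\le\frac\eta2z^2+\frac2\eta z'^2$. This gives

$$\mathbb EZ^+\le(1-\eta)(1+\eta/2)Z+6I\le\vartheta Z+6I,\qquad\mathbb E\bar e^2=\operatorname{Var}u^+\le\frac{\eta(1-\eta)Z+I}M.\tag{12}$$

Since $(1-\eta)(1+3\eta/4)\le\vartheta$, we also get

$$\mathbb EU^+\le(\mathbb Eu^+)^2+\frac{4\vartheta Z}M+\frac{25I}M.\tag{13}$$

In a sparse round, $\mathbb Eu^+=u+\bar y$. Use $(u+\bar y)^2\le(1+1/T)u^2+2T\bar y^2$ together with $T\le\min\{rM/\eta^2,1/r\}$. Then (13) gives

$$\mathbb EU^+\le(1+26/T)U+25f_n/m_*.\tag{14}$$

In a lottery round, conditioning on no hit deletes the $\chi'$ term of (6), and in Case II also the $\chi''$ term. Inequality (13) remains valid with the corresponding parts of $I$ deleted. Since $((1-\eta)u+\bar y)^2\le(1-\eta)u^2+\bar y^2/\eta$, in both cases

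$$\mathbb E[U^+\mathbf 1_{\text{no hit}}]\le\vartheta U+25f_n/m_*.\tag{15}$$

*Summing over cycles.* Continue the process after round $N$ with $y=0$, and consider the first $N$ cycles. They cover the first $N$ rounds. All totals below are expected sums over these cycles, and all are finite.

Let $\mathcal U_0$ be the total of $U$ at the starts of the cycles, and put

$$\mathcal U=e^{26}\big(\mathcal U_0+25\Phi/m_*\big).$$

By (14), the total of $U$ at any fixed step of the sparse phase, or at the start of the lottery, is at most $\mathcal U$. By (15), the total of $U$ over all lottery rounds is at most $8\mathcal U/\eta$. Again by (15), cycles without a hit pass a total of at most $\vartheta^\ell\mathcal U+25\Phi/m_*$ to the next cycle.

Let $\mathcal I$ be the total of $I/M$ over all rounds, and let

$$\Gamma=\frac\eta{r'M}=\frac{2\zeta^2}{r(T+\ell)},\qquad\text{so that}\qquad1\le\Gamma\le\frac{2\zeta\eta}r .$$

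The $u^2$ part of $I$ contributes at most $\mathcal U$ in sparse rounds, at most $8\Gamma\mathcal U$ in lottery rounds, and nothing in cleaning rounds. The $y^2$ part contributes at most $\Phi/m_*$ in Case I and at most $\Gamma\Phi/m_*$ in Case II. Hence

$$\mathcal I\le10\,\Gamma\,\mathcal U.\tag{16}$$

By (12) and optional stopping, the total of $4Z/M$ at the ends of the lottery phases is at most $\mathcal U+24\mathcal I$. Cleaning then runs $\ell$ rounds with $I=\overline{y^2}/\eta$ and ends with $u=0$. By (12), cycles with a hit therefore pass on a total of at most

$$\vartheta^\ell(\mathcal U+24\mathcal I)+\frac{24\Phi}{\eta M}.$$

The first cycle starts with $U=0$, and $\eta M\ge m_*$. Adding the two kinds of cycles and using (16),

$$\mathcal U_0\le242\,\vartheta^\ell\,\Gamma\,\mathcal U+49\Phi/m_* .$$

If $\eta=1$, then $\vartheta=0$. Otherwise $\vartheta^\ell\Gamma\le2\zeta e^{-\zeta/4}\eta/r$, where $\zeta\ge C_0\ln(\eta/r)$ and $\eta/r\ge7$. A sufficiently large absolute constant $C_0$ therefore ensures $242e^{26}\vartheta^\ell\Gamma\le1/2$. It follows that $\mathcal U\le C\Phi/m_*$.

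*The variance of the average.* Summing the first inequality in (12) gives $\eta\sum_{n\le N}\mathbb EZ\le24M\mathcal I$. The second inequality then yields

$$\sum_{n\le N}\mathbb E\bar e_n^2\le25\,\mathcal I\le\frac{C\,\Gamma}{m_*}\,\Phi\le\frac{C\zeta^2}{r\,m_*(T+\ell)}\,\Phi .$$

In Case I, $m_*(T+\ell)\ge\min\{(rM/\eta)^2,M\}$. In Case II, $m_*(T+\ell)=\zeta\ge1$. Since $p=7r$, $\tau=1/\eta$ and $\nu=1$, both bounds are at least $M_{\rm eff}/64$. ∎

**Main Proof of Theorem 3.** Lemma 5 gives the density bound. Lemmas 4 and 6 give the rate. ∎
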